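\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ext}{\mathrm{Ext}}

\title{Superactivation of Wiretapped Commitment\\ under Collusion}
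\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In \emph{wiretapped commitment}, Alice commits to Bob using a finite memoryless wiretap channel and public discussion. We study the \emph{$2$-private} regime, in which the eavesdropper may share her observations with either party while the protocol runs, and show that its capacity can be \emph{superactivated}. There is a binary symmetric wiretap channel over which not even one bit can be committed. For every $R$ there is a second channel with the same defect such that the two together achieve commitment rate $R$.

This rests on a characterization that covers all finite wiretap channels. We define a single-letter property, \emph{simulability}. Simulable channels give no commitment, even if Alice may choose among several of them at each transmission. Every channel that is not simulable reaches any prescribed rate with the help of a suitable simulable one. The parties may be malicious, and our converses allow arbitrary public discussion in the commit phase.
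\end{abstract}

\section{Introduction}

\emph{Commitment}~\cite{blum} lets Alice fix a string now and disclose it later, so that Bob cannot read it early and Alice cannot change it. Suppose that Alice submits a sealed bid over a link whose operator, Eve, overhears the transmission and may secretly work for either side. Some links are then useless: however often the link is used, Eve can help one of the two parties to cheat. We ask whether two useless links can be useful together.

Information-theoretic commitment is impossible over noiseless links, but possible over noisy ones~\cite{ck}. Winter \emph{et al.}~\cite{wni} found the commitment capacity of every discrete memoryless channel. It vanishes exactly when the output determines the input once redundant inputs are deleted. This property is preserved when channels are combined, so without Eve the answer to our question is no. Later work treats unfair noisy channels~\cite{dks,cdn}, elastic channels~\cite{rec}, unstructured noise~\cite{wht} and several users~\cite{cb}.

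Our starting point is the work of Yadav, Mamindlapally and Budkuley~\cite{ymb}, who introduced wiretapped commitment with privacy notions taken from wiretapped oblivious transfer~\cite{mishra}. Under \emph{$2$-privacy}, where Eve may collude with either party, they bounded the capacity by $\max_{P_X}H(X|Y,Z)$. They showed that this bound is tight for binary symmetric channels with independent noises. In that case Eve's output tells Alice nothing new about Bob's, and they identified the coalition of Alice and Eve as the main difficulty in going further. We show that, once this coalition matters, the capacity cannot be given by any formula that is additive over channels. Our contributions are as follows.

\begin{itemize}
\item We give a single-letter condition, simulability, that divides all finite wiretap channels into two classes (Theorem~\ref{thm:main}). Simulable channels are useless, and so are their sums. Any other channel attains any prescribed rate together with a simulable \emph{activator}, which depends on the channel and the rate.
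\item We evaluate the condition for binary channels with correlated additive noise of full support, when Bob's and Eve's outputs agree at least half of the time (Theorem~\ref{thm:binary}).
\item We exhibit a binary channel that is useless but not simulable. Hence two useless channels can have arbitrarily large joint capacity (Theorem~\ref{thm:super}).
\end{itemize}

Superactivation is known for the quantum and private capacities of quantum channels~\cite{sy,zw}, and for arbitrarily varying wiretap channels~\cite{bs}. We know of no earlier instance for commitment over classical memoryless channels. Several of our tools have precedents. Simulability extends the noiseless simulation of Damg{\aa}rd \emph{et al.}~\cite{dks} by letting the simulation depend on the input distribution. The converse for our binary example uses the less noisy order~\cite{km,vandijk}, as does the converse in~\cite{cdn}; the gap between that order and degradation also underlies~\cite{zw}. We turn a failure of degradation into a statistical test, following Blackwell~\cite{blackwell} and Ishai \emph{et al.}~\cite{ikls}. Obtaining an activator from a separating hyperplane is an idea from entanglement theory~\cite{masanes}. The main new ingredient is the activator itself.

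\textbf{Organization of the paper:} Section~\ref{sec:not} fixes notation and Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:end} lists open questions. Three supporting proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec:not}

All alphabets are finite, vectors are written in boldface, and information is measured in bits. We write $\|P-Q\|$ for total variation distance, $H(p)$ for binary entropy and $H_\infty$ for min-entropy. We put $p\circledast q=p(1-q)+q(1-p)$. The notation $X-J-Y$ denotes a Markov chain.

\begin{lemma}[Leftover hash lemma {\cite[Lemmas 2.2 and 2.4]{dors}}]\label{lem:lhl}
Let $H_\infty(V)\ge d$, and let $G$ take at most $2^g$ values. Let $\Ext$ be drawn uniformly, independently of $(V,G)$, from a $2$-universal family of functions into $\{0,1\}^\ell$. Then
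\[
\|P_{\Ext(V),\Ext,G}-\mathrm{Unif}\times P_{\Ext,G}\|\le \tfrac12\,2^{(\ell+g-d)/2}.
\]
\end{lemma}

\section{System Model and Problem Description}\label{sec:model}

\begin{definition}[Wiretap channel]
A wiretap channel $W(y,z|x)$ is a memoryless channel with Alice's input $X$, Bob's output $Y$ and Eve's output $Z$. Its marginals are written $W(y|x)$ and $W(z|x)$.
\end{definition}

Two channels $W$ and $T$ can be combined in two ways. In the \emph{sum} $W\oplus T$, the alphabets are disjoint unions: at each use Alice picks one of the channels, and the outputs show which. In the \emph{product} $W\otimes T$, each use consists of one independent use of both.

\begin{definition}[Additive BS-BC]
An additive binary symmetric broadcast channel (BS-BC) has $Y=X\oplus N_1$ and $Z=X\oplus N_2$, where the pair of bits $(N_1,N_2)$ is independent of $X$. We put $p=\PP(N_1=1)$, $q=\PP(N_2=1)$ and $w=\PP(N_1\ne N_2)$, and assume $0<p,q<1/2$.
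\end{definition}

\begin{definition}[Commitment protocol]
Alice holds a uniform string $C\in\{0,1\}^\ell$, with $\ell\ge1$. Alice and Bob have independent private randomness $K_A$ and $K_B$. A protocol of rate $\ell/n$ has two phases.

(a) Commit phase: Alice uses the channel $n$ times. Before, between and after these uses, the parties exchange finitely many messages $M$ over an authenticated public link. Each action may depend on all that the acting party has seen. The final views are $V_A=(C,K_A,\bX,M)$, $V_B=(K_B,\bY,M)$ and $V_E=(\bZ,M)$.

(b) Reveal phase: Alice sends an \emph{opening} $(c,o)$. The honest opening has $c=C$, and $o$ is a prescribed function of $V_A$. Bob accepts or rejects as a function of the opening and $V_B$.
\end{definition}

In~\cite{ymb}, $o=\bX$. Our converses allow any $o$, and in our protocol $o$ is a part of $\bX$. We do not assume the Markov chain $M-\bX-\bY$, which is used in the converse of~\cite{cdn} and the $1$-privacy converse of~\cite{ymb}.

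\begin{definition}[Security under $2$-privacy~\cite{ymb}]
A protocol is
\begin{itemize}
\item \emph{$\epsilon$-sound} if Bob rejects with probability at most $\epsilon$ when both parties are honest;
\item \emph{$\epsilon$-$2$-concealing} if $I(C;V_B,V_E)\le\epsilon$ for honest Alice and every joint strategy of Bob and Eve;
\item \emph{$\epsilon$-$2$-binding} if, for honest Bob, every joint strategy of Alice and Eve has probability at most $\epsilon$ of producing two openings with different strings $c$ that Bob would both accept.
\end{itemize}
We call it \emph{$\epsilon$-good} if it has all three properties.
\end{definition}

\begin{remark}\label{rem:online}
A coalition pools its observations as they arrive. In particular, Alice learns $Z_i$ before her next action if she colludes with Eve. Our converses use this, and our protocol withstands it.
\end{remark}

A rate $R$ is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, there is an $\epsilon$-good protocol of rate at least $R$. The capacity $\CC_2(W)$ is the supremum of the achievable rates, or zero if there are none. We call $W$ \emph{useless} if it has no $\frac17$-good protocol for any $n$ and $\ell$. This is stronger than $\CC_2(W)=0$.

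\section{Our Main Results}\label{sec:results}

The following definition asks whether one channel use, with input law $P$, could be replaced by a public message $J$.

\begin{definition}[Simulable channel]
An \emph{emulation} of an input law $P$ is a joint law $\pi$ of $(X,J,Y)$, with $J$ in some finite set, such that:
\begin{enumerate}
\item[(E1)] $\pi(x,y)=P(x)W(y|x)$, and $X-J-Y$;
\item[(E2)] for some input law $Q$ and some channel $S_A$,
\[
\pi(j,y)=\sum_{x',z}Q(x')W(y,z|x')S_A(j|x',z).
\]
\end{enumerate}
The emulation is \emph{forgeable} if also:
\begin{enumerate}
\item[(E3)] for some channel $S_B$,
\[
\pi(x,j)=\sum_{y,z}P(x)W(y,z|x)S_B(j|y,z).
\]
\end{enumerate}
The channel $W$ is \emph{simulable} if every $P$ has a forgeable emulation.
\end{definition}

By (E2), Alice and Eve can produce $J$ with the right dependence on Bob's output. By (E3), Bob and Eve can produce $J$ with the right dependence on Alice's input. Lemma~\ref{lem:linear} shows that $J$ needs at most $|\cX||\mathcal Z|$ values, and that for each $P$ the condition is a linear feasibility problem.

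\begin{theorem}[Activation under $2$-privacy]\label{thm:main}
Let $W$ be any wiretap channel with finite alphabets.
\begin{enumerate}[(i)]
\item If $W$ is simulable, then $W$ is useless. Moreover, $W\oplus T$ is simulable, and hence useless, for every simulable $T$.
\item If $W$ is not simulable, then for every $R>0$ there is a simulable channel $T$ with finite alphabets such that
\[
\CC_2(W\oplus T)\ge R\quad\text{and}\quad \CC_2(W\otimes T)\ge R.
\]
\end{enumerate}
\end{theorem}

Thus the supremum of $\CC_2(W\oplus T)$ over simulable $T$ is $0$ or $\infty$, according to whether or not $W$ is simulable. We prove (i) in Section~\ref{sec:conv}, and (ii) in Sections~\ref{sec:test}--\ref{sec:ach}.

The idea of (ii) is as follows. A channel that is not simulable confines a cheating Alice to a \emph{ball} of input strings, while a cheating Bob cannot name any ball that contains an honest input. The activator carries a label and a payload. Bob can obtain the payload if he knows a few balls that cover the label. Alice can equivocate on the payload if she lets the channel draw the label from a law that gives little mass to every ball. Every label distribution splits into a part that Bob can attack and a part that Alice can attack, so the activator is simulable. If the label has first been sent over $W$, neither attack is available.

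\begin{theorem}[Simulable BS-BCs]\label{thm:binary}
Consider an additive BS-BC with $w\le1/2$ in which all four values of $(N_1,N_2)$ have positive probability. It is simulable if and only if $p\ge q\circledast w$.
\end{theorem}

Let $W_0$ be the additive BS-BC with the noise law
\[
\begin{array}{c|cccc}
(N_1,N_2)&(0,0)&(0,1)&(1,0)&(1,1)\\\hline
\text{probability}&0.50&0.05&0.01&0.44
\end{array}
\]
It has $p=0.45$, $q=0.49$ and $w=0.06$. With the same marginals and independent noises, the capacity would exceed $0.99$ by~\cite[Theorem~2]{ymb}.

\begin{theorem}[Superactivation]\label{thm:super}
The channel $W_0$ is useless and is not simulable. Hence, for every $R>0$, there is a useless channel $T$ with
\[
\CC_2(W_0\oplus T)\ge R\quad\text{and}\quad \CC_2(W_0\otimes T)\ge R.
\]
The same holds for every additive BS-BC whose noise law is close enough to that of $W_0$.
\end{theorem}

In particular, $\CC_2$ differs from every function of the channel that is subadditive under products, as $\max_{P_X}H(X|Y,Z)$ is. Theorems~\ref{thm:binary} and~\ref{thm:super} are proved in Sections~\ref{sec:bin} and~\ref{sec:w0}.

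\section{Proofs}\label{sec:proofs}

\subsection{Converse analysis for simulable channels}\label{sec:conv}

Fix a protocol over $W$, and an emulation $\pi^P$ for every input law $P$. In the \emph{virtual run}, honest Alice and honest Bob execute the protocol while a \emph{record} is kept. Every public message is appended to the record. The $i$-th channel use is replaced by three steps:
\begin{enumerate}
\item let $P_i$ be the conditional law of Alice's input $X_i$ given the current record;
\item draw $J_i\sim\pi^{P_i}(\cdot|X_i)$ and append it to the record;
\item give Bob $Y_i\sim\pi^{P_i}(\cdot|J_i)$.
\end{enumerate}
The parties do not see the $J_i$. Let $\Gamma=(M,\bJ)$ be the final record.

\begin{lemma}\label{lem:virtual}
In the virtual run, $(V_A,V_B)$ has the same law as in an honest execution over $W$. If the protocol is $\frac17$-sound and $\frac17$-$2$-binding, then $I(C;\Gamma)>\frac17$.
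\end{lemma}

The proof is in Appendix~\ref{app:virtual}. It uses only (E1) and (E2).

Now let $W$ be simulable, and take every $\pi^P$ to be forgeable. Bob and Eve attack by keeping the record themselves. At use $i$ they compute $P_i$ from the record, and obtain $J_i$ by applying the channel $S_B$ of $\pi^{P_i}$ to their true outputs. They then feed a sample of $\pi^{P_i}(\cdot|J_i)$ to Bob's honest program in place of his true output. By (E3) and induction on the steps, this reproduces the virtual run. Their view determines $\Gamma$, so by Lemma~\ref{lem:virtual} no protocol is $\frac17$-good.

It remains to treat sums. We use the following observation, which is needed again later.

\begin{claim}\label{cl:mix}
Suppose that the inputs of a channel are divided into classes, and that $(Y,Z)$ determines the class of the input. If every law supported on one class has a forgeable emulation, then the channel is simulable.
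\end{claim}
\begin{proof}
Write $P$ as a mixture of laws on single classes. Mix their forgeable emulations with the same weights, and include the class in $J$. Then (E1) holds. For (E2), Alice draws the class first. For (E3), Bob and Eve read it from their outputs.
\end{proof}

Applying the claim to the two summands of $W\oplus T$ completes the proof of Theorem~\ref{thm:main}(i).

\subsection{A test for channels that are not simulable}\label{sec:test}

Let $\cA=\{(x',z):W(z|x')>0\}$ be the set of possible observations of Alice and Eve. For $a=(x',z)\in\cA$, put $W(y|a)=W(y,z|x')/W(z|x')$. We define two sets of laws $\sigma$ of a pair $(X,A)\in\cX\times\cA$, where $A=(X',Z)$.

The set $\cS_A(P)$ consists of those $\sigma$ that satisfy, for all values of the arguments,
\begin{align}
\sigma_A(x',z)&=\sigma_{X'}(x')W(z|x'),\label{eq:c1}\\
\textstyle\sum_a\sigma(x,a)W(y|a)&=P(x)W(y|x).\label{eq:c2}
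\end{align}
The set $\cS_B(P)$ consists of those $\sigma$ that, for some channel $S_B$, have the form
\[
\sigma(x,a)=\textstyle\sum_{y,z}P(x)W(y,z|x)S_B(a|y,z).
\]
Both sets are compact, convex and nonempty. (For $\cS_A(P)$, take $X'=X$.)

\begin{lemma}\label{lem:linear}
The law $P$ has a forgeable emulation if and only if $\cS_A(P)\cap\cS_B(P)\ne\emptyset$.
\end{lemma}
\begin{proof}
If $\sigma$ lies in both sets, then $\sigma(x,a)W(y|a)$ is a forgeable emulation with $J=A$ and $Q=\sigma_{X'}$.

Conversely, let $\pi$ be a forgeable emulation. Send $X'\sim Q$ over $W$, draw $J$ from $A=(X',Z)$ using $S_A$, and draw $X\sim\pi(\cdot|J)$. Then $(X,J,Y)\sim\pi$, and both $X-A-Y$ and $X-J-A$ hold. The first chain puts the law of $(X,A)$ in $\cS_A(P)$. The second puts it in $\cS_B(P)$, by following $S_B$ with $P_{A|J}$.
\end{proof}

Suppose that $W$ is not simulable, and fix $P$ for which the two sets are disjoint. By strict separation, after subtracting a constant, there is $u:\cX\times\cA\to\mathbb R$ with
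\begin{equation}\label{eq:sep}
\EE_\sigma u>0\ \text{ on }\cS_A(P),\qquad \EE_\sigma u<0\ \text{ on }\cS_B(P).
\end{equation}
For $\ba\in\cA^N$ define the \emph{ball}
\[
B(\ba)=\Big\{\mathbf x\in\cX^N:\ \textstyle\sum_{i=1}^N u(x_i,a_i)>0\Big\}.
\]
Call $\mathbf x$ \emph{consistent} with $\mathbf y$ if every entry of their joint type is within $N^{-1/3}$ of $P(x)W(y|x)$.

\begin{lemma}\label{lem:test}
There is a sequence $\gamma_N\to0$ with the following properties.
\begin{enumerate}[(a)]
\item If $\bX\sim P^N$ is sent over $W$, then $\bX$ is consistent with $\bY$ with probability at least $1-\gamma_N$.
\item In the same experiment,
\[
\EE\Big[\max_{\ba}\PP\big(\bX\in B(\ba)\,\big|\,\bY,\bZ\big)\Big]\le\gamma_N.
\]
\item Suppose instead that each input $X'_i$ is a function of $A_1,\dots,A_{i-1}$ and of coins independent of the channel noise, where $A_i=(X_i',Z_i)$. Let $\hat\bX\in\cX^N$ be any function of $\bA$ and these coins. Then
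\[
\PP\big(\hat\bX\notin B(\bA),\ \hat\bX\text{ consistent with }\bY\big)\le\gamma_N.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:test}.

\subsection{The activator}\label{sec:act}

Let $\cR$ be a finite set of \emph{labels}, let $\cB$ be a family of subsets of $\cR$ called balls, and let $L\ge1$. Put $k=200$. Let $\cF$ be the family of all unions of at most $k$ balls, including the empty union, and put $m=|\cF|+2$. Let $\cK$ be a set of $32m^2$ \emph{keys}, and let $\cV=\{0,1\}^L$ be the set of \emph{payloads}. The channel $T$ has two kinds of input.

\smallskip
\emph{Ordinary inputs} are triples $\omega=(r,\kappa,v)$ in $\Omega=\cR\times\cK\times\cV$. The channel draws a \emph{mode} $\Theta$ uniformly from the $m$-element set $\{\mathsf{audit},\mathsf{hide}\}\cup\cF$. Independently, it sets $\tilde v=v$ with probability $1/16$, and erases the payload ($\tilde v={?}$) otherwise. The outputs are
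\[
\begin{array}{c|c|c}
\Theta&Y&Z\\\hline
\mathsf{audit}&r&(\mathsf{audit},v)\\
\mathsf{hide}&(\kappa,\tilde v)&(\mathsf{hide},r)\\
F\in\cF&(\kappa',\tilde v)&(\mathsf{leak},\kappa',v,h)
\end{array}
\]
In the last row, $\kappa'$ is a fresh uniform key. The table $h:\cF\to\cK$ has fresh independent uniform entries, except that $h(F)=\kappa$ if $r\in F$. The set $F$ itself is not output. We call the modes in $\cF$ \emph{leak modes}.

\smallskip
\emph{Special inputs} are pairs $(\mu,\omega_0)$. Here $\omega_0\in\Omega$, and $\mu$ is a vertex of the polytope $\mathcal M$ of nonnegative measures on $\Omega$ with
\begin{equation}\label{eq:light}
\mu(\Omega)\le1,\qquad \mu(B\times\cK\times\cV)\le\frac1k\quad(B\in\cB).
\end{equation}
The channel selects each $\omega$ with probability $\mu(\omega)$, and then sets $E=1$. With the remaining probability it selects $\omega=\omega_0$ and sets $E=0$. It then acts as on the ordinary input $\omega$, and appends $(\mu,\omega_0,\omega,E)$ to $Z$. If $E=1$ and $\Theta=\mathsf{hide}$, it also appends $\tilde v$ to $Z$.

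For ordinary inputs we put $E=0$. All alphabets of $T$ are finite. Note that $Z$ depends on the erasure only when $E=1$ and $\Theta=\mathsf{hide}$.

\begin{lemma}\label{lem:act}
For every $\cR$, $\cB$ and $L$, the channel $T$ is simulable.
\end{lemma}
\begin{proof}
The output $Z$ identifies every special input, and a point mass has a forgeable emulation with constant $J$. By Claim~\ref{cl:mix}, it suffices to consider a law $P$ on $\Omega$.

Start with $F=\emptyset$. While some ball $B$ has $P(r\in B\setminus F)>1/k$, add $B$ to $F$. This stops after fewer than $k$ steps, so $F\in\cF$. At the end, the restriction $P_0$ of $P$ to $\{r\notin F\}$, without normalization, lies in $\mathcal M$.

Given $\omega=(r,\kappa,v)$, draw $J$ as follows, where $\kappa'$ is a fresh uniform key and $\tilde v$ is obtained from $v$ by a fresh erasure:
\begin{equation}\label{eq:J}
\begin{array}{c|c|c}
\text{probability}&r\notin F&r\in F\\\hline
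1/m&r&r\\
1/m&(\mathsf{free},\kappa,\tilde v)&(\mathsf{bound},\kappa,v)\\
1-2/m&(\mathsf{bound},\kappa',v)&(\mathsf{bound},\kappa',v)
\end{array}
\end{equation}
Obtain $Y$ from $J$ by dropping the tag and, if the tag is $\mathsf{bound}$, applying a fresh erasure to the payload. Given $\omega$, this $Y$ has the law prescribed by $T$. So (E1) holds.

\emph{Condition (E2).} Write $P_0$ as a convex combination of vertices of $\mathcal M$. Alice draws $\mu$ according to this combination. Independently, she draws $\omega_0\sim P(\cdot|r\in F)$, or takes any $\omega_0$ if $P(r\in F)=0$. She sends $(\mu,\omega_0)$. The triple $\omega$ selected by the channel then has law $P$, and $E=1$ exactly when $r\notin F$. From $Z$ she computes
\begin{itemize}
\item $J=r$ in the audit mode;
\item $J=(\mathsf{free},\kappa,\tilde v)$ in the hide mode if $E=1$;
\item $J=(\mathsf{bound},\kappa,v)$ in the hide mode if $E=0$;
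\item $J=(\mathsf{bound},\kappa',v)$ in a leak mode.
\end{itemize}
This agrees with~\eqref{eq:J}. When the tag is $\mathsf{bound}$, the channel's erasure is independent of $J$. Hence $(J,Y)$ has the required law.

\emph{Condition (E3).} Bob and Eve compute $J$ as follows.
\begin{itemize}
\item In the audit mode they know $r$ and $v$. They output $r$ if $r\notin F$. Otherwise they output $(\mathsf{bound},\kappa'',v)$ with a fresh uniform key $\kappa''$.
\item In the hide mode they know $r$, $\kappa$ and $\tilde v$. They output $(\mathsf{free},\kappa,\tilde v)$ if $r\notin F$, and $r$ otherwise.
\item In a leak mode they output $(\mathsf{bound},h(F),v)$.
\end{itemize}
If $r\notin F$, then $h(F)$ is uniform in every leak mode, and the three cases give the three rows of~\eqref{eq:J}. Now let $r\in F$. The hide mode gives the first row. The mode $\Theta=F$ has $h(F)=\kappa$ and gives the second row. The audit mode and the other $m-3$ leak modes produce a uniform key, and together give the third row.
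\end{proof}

\subsection{Achievability with the activator}\label{sec:ach}

Let $W$ and $P$ be as in Section~\ref{sec:test}, and fix $N$ with $\gamma_N\le10^{-5}$. Let $T$ be the activator for $\cR=\cX^N$, the balls $B(\ba)$, and a payload length $L$ divisible by $10$. The numbers $N$ and $m$ do not depend on $L$. By Lemma~\ref{lem:act}, $T$ is simulable.

We describe a protocol over $W\oplus T$. It has a parameter $s$, uses $t=2ms$ blocks, and commits to $\ell=Ls/5$ bits. A probability is called \emph{negligible} if it is exponentially small in $s$, uniformly over the adversary's strategies.

Fix a colouring $\chi$ of $\cV^s$ in which distinct strings of the same colour differ in more than $s/10$ positions. A greedy colouring needs no more colours than there are strings in a Hamming ball of radius $s/10$. So at most $2^{s+Ls/10}$ colours are used.

\smallskip
$\bullet$ \emph{Commit Phase:}

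\noindent(C1). For each block $j=1,\dots,t$, Alice draws $r_j\sim P^N$ and sends it over $W$; Bob receives $\bY_j$. She then draws a uniform key $\kappa_j$ and a uniform payload $v_j$, and sends $(r_j,\kappa_j,v_j)$ over $T$. All draws are independent.

\noindent(C2). For every block, Bob announces the key $\hat\kappa_j$ in his output of $T$. For audit blocks he announces $\perp$.

\noindent(C3). Block $j$ is a \emph{match} if $\hat\kappa_j=\kappa_j$. If there are fewer than $s$ matches, Alice aborts. Otherwise she announces the set $\Lambda$ of the first $s$ matches.

\noindent(C4). Let $\bv=(v_j)_{j\in\Lambda}$. Alice draws $\Ext:\cV^s\to\{0,1\}^\ell$ from a $2$-universal family. She announces $\chi(\bv)$, $\Ext$ and $C\oplus\Ext(\bv)$.

\smallskip
$\bullet$ \emph{Reveal Phase:}

\noindent(R1). Alice sends $(C,\bv)$.

\noindent(R2). An audit block $j$ \emph{fails} if the label that Bob received from $T$ is not consistent with $\bY_j$. Bob accepts an opening $(c,\bv')$ if all of the following hold:
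\begin{enumerate}[(i)]
\item the channels were used in the prescribed order, and $\Lambda$ consists of $s$ blocks, none of them an audit block;
\item at most $s/50$ audit blocks fail;
\item $\tilde v_j\in\{v'_j,{?}\}$ for all $j\in\Lambda$;
\item $\chi(\bv')$ and $c\oplus\Ext(\bv')$ equal the values announced in (C4).
\end{enumerate}

We now check the three requirements.

\smallskip
[1] \underline{\emph{$\epsilon$-sound:}}
Every hide block is a match, and the expected number of hide blocks is $2s$. By Lemma~\ref{lem:test}(a), the expected number of failed audits is at most $2s\gamma_N<s/100$. The blocks are independent. By Hoeffding's inequality, an abort or a violation of (ii) has negligible probability. The other tests pass whenever Alice does not abort.

\smallskip
[2] \underline{\emph{$\epsilon$-$2$-concealing:}}
Let Alice be honest. Let $O_j$ denote all outputs of Bob and Eve in block $j$, from both channels. Put $\beta_j=0$ if block $j$ is a hide block, and otherwise put
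\[
\beta_j=\max_{\hat\kappa}\PP(\kappa_j=\hat\kappa\,|\,O_j).
\]

\begin{claim}\label{cl:guess}
$\EE\beta_j\le 1/(16m)$.
\end{claim}

The proof, in Appendix~\ref{app:guess}, uses Lemma~\ref{lem:test}(b).

The $\beta_j$ are i.i.d., and their sum has mean at most $s/8$. So the sum exceeds $3s/16$ with negligible probability. Condition on all outputs and on the coalition's coins. This fixes its announcements. The keys $\kappa_j$ remain independent, and a block that is not a hide block is a match with probability at most $\beta_j$. By Hoeffding's inequality, there are at most $s/4$ such matches, except with negligible probability.

The number of hide blocks with an unerased payload has mean $s/8$. It too is at most $s/4$, except with negligible probability. Consequently, the following event $\mathcal G$ fails with negligible probability: either Alice aborts, or $\Lambda$ contains at least $s/2$ hide blocks with erased payloads.

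Let $U$ consist of all outputs, the coalition's coins and all the keys $\kappa_j$. Then $U$ determines $\Lambda$ and whether $\mathcal G$ holds. Given $U$, the erased payloads of hide blocks are independent and uniform. So, for every value of $U$ for which $\mathcal G$ holds and Alice does not abort, $\bv$ has min-entropy at least $Ls/2$. Apply Lemma~\ref{lem:lhl} with $G=\chi(\bv)$. Since $L\ge10$,
\[
\ell+g-d\le\frac{Ls}5+s+\frac{Ls}{10}-\frac{Ls}2\le -s.
\]
Put $K=\Ext(\bv)$ and $U'=(U,\chi(\bv),\Ext)$. If Alice aborts, let $K$ be a fresh uniform string and let $U'=U$. We have shown that $\delta=\|P_{K,U'}-\mathrm{Unif}\times P_{U'}\|$ is negligible. Therefore
\begin{align*}
I(C;V_B,V_E)&\stackrel{(a)}{\le} I(C;U',C\oplus K)\\
&\stackrel{(b)}{=}\ell-H(K|U')\stackrel{(c)}{\le}\delta\ell+H(\delta)\longrightarrow0.
\end{align*}
Here,
\begin{enumerate}[(a)]
\item holds because the coalition's view is a function of $(U',C\oplus K)$;
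\item holds because $C$ is uniform and independent of $(K,U')$;
\item follows by coupling $K$, with error probability $\delta$, to a uniform string independent of $U'$, and applying Fano's inequality.
\end{enumerate}

\smallskip
[3] \underline{\emph{$\epsilon$-$2$-binding:}}
Let Bob be honest. By test (i), we may assume that Alice uses the channels in the prescribed order. She may use special inputs. Let $E_j$, $\Theta_j$ and $r_j$ now be the flag, mode and label with which $T$ acts in block $j$. Call the block \emph{free} if $E_j=1$ and $\Theta_j=\mathsf{hide}$.

Condition on the coalition's coins and on everything that happened before block $j$. Let $\bA_j$ be the coalition's observations of $W$ in this block. The input to $T$ is determined by $\bA_j$, so~\eqref{eq:light} gives
\[
\PP\big(E_j=1,\ r_j\in B(\bA_j)\big)\le1/k.
\]
The label $r_j$ is a function of $\bA_j$ and the coins of $T$. So Lemma~\ref{lem:test}(c) applies with $\hat\bX=r_j$, and
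\begin{equation}\label{eq:sampled}
\PP(E_j=1,\ r_j\text{ consistent with }\bY_j)\le\frac1k+\gamma_N\le\frac1{100}.
\end{equation}
Define
\[
D_j=\one\{j\text{ is free}\}-\one\{j\text{ is a failed audit}\}.
\]
The mode $\Theta_j$ is uniform and independent of $(E_j,r_j,\bY_j)$. Under the same conditioning, \eqref{eq:sampled} therefore gives
\[
\EE D_j=\frac{\PP(E_j=1)-\PP(r_j\text{ not consistent})}{m}\le\frac1{100m}.
\]
These bounds sum to $s/50$. By the Azuma--Hoeffding inequality, $\sum_jD_j>3s/100$ has negligible probability. Hence the probability that test (ii) passes while more than $s/20$ blocks are free is negligible.

Now condition on the coalition's final view. It determines the two openings and the set of free blocks. Suppose that at most $s/20$ blocks are free. If two openings with different strings $c$ both pass test (iv), their payload vectors are distinct and have the same colour. They thus differ in more than $s/10$ blocks, of which more than $s/20$ are not free. For both to pass test (iii), all of these payloads must be erased.

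Neither Eve's outputs nor Bob's announcements depend on the erasures in blocks that are not free. Given the coalition's view, these erasures are therefore still independent, each of probability $15/16$. So both openings pass with probability at most $(15/16)^{s/20}$. This proves bindingness.

\smallskip
The protocol uses the channel $t(N+1)$ times, so its rate is
\[
\frac{\ell}{t(N+1)}=\frac{L}{10\,m(N+1)}.
\]
This exceeds $R$ for large $L$. Other blocklengths are reached by adding a bounded number of dummy uses.

Over $W\otimes T$, run the same protocol. At each use, Alice puts a fixed input into the component that is not scheduled, and Bob ignores its output. For either coalition, the outputs of that component can be replaced by local randomness, so the analysis is unchanged. This completes the proof of Theorem~\ref{thm:main}(ii).

\subsection{Simulability of the additive BS-BC}\label{sec:bin}

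Write bits as $\pm1$. Put $\rho_Y=1-2p$, $\rho_Z=1-2q$ and $\rho=1-2w$. Then
\[
W(y,z|x)=\tfrac14(1+\rho_Yxy+\rho_Zxz+\rho yz),
\]
and $p\ge q\circledast w$ is equivalent to $\rho_Y\le\rho\rho_Z$. The function $\xi(x,z)=\EE[Y|X=x,Z=z]$ satisfies $\xi(x,x)=x\eta_+$ and $\xi(x,-x)=-x\eta_-$, where
\[
\eta_+=\frac{\rho+\rho_Y}{1+\rho_Z},\qquad \eta_-=\frac{\rho-\rho_Y}{1-\rho_Z}.
\]

\begin{lemma}\label{lem:bsc}
Let $\rho_Y\le\lambda\le\min\{\eta_+,\eta_-\}$. For every $P$, the chain $X-J-Y$ with $X\sim P$, $J\in\{\pm1\}$, $\EE[J|X]=X\rho_Y/\lambda$ and $\EE[Y|J]=\lambda J$ is an emulation of $P$.
\end{lemma}
\begin{proof}
Condition (E1) is clear. For (E2), draw $(X',J)$ with the stated law of $(X,J)$. The two values of $\xi(x',\cdot)$ are distinct, and both $\lambda$ and $-\lambda$ lie between them. We can therefore draw $Z$ from $(X',J)$ so that $\EE[\xi(X',Z)|X',J]=\lambda J$. Then $\EE[\xi(X',Z)|X']=\rho_YX'$, as it is under $W$. This mean determines the law of the binary variable $Z$ given $X'$, so that law is $W(z|x')$.

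Finally, draw $Y\sim W(\cdot|X',Z)$. Then $(X',Y,Z)$ is a use of $W$, the chain $J-(X',Z)-Y$ holds, and $\EE[Y|J]=\lambda J$. So (E2) holds with $Q=P$ and $S_A=P_{J|X',Z}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Suppose that $\rho_Y\le\rho\rho_Z$, and take $\lambda=\rho_Y/\rho_Z$. Each of the inequalities $\lambda\le\eta_\pm$ is equivalent to $\rho_Y\le\rho\rho_Z$, so Lemma~\ref{lem:bsc} applies. Since $\EE[J|X]=\rho_ZX$, Bob and Eve can forge $J$ by outputting $Z$. So the channel is simulable.

Now suppose that $\rho_Y>\rho\rho_Z$. Let $P$ be uniform, and assume for a contradiction that $\sigma\in\cS_A(P)\cap\cS_B(P)$. Put $\phi(a)=\EE_\sigma[X|A=a]$. By~\eqref{eq:c2},
\begin{equation}\label{eq:b1}
\EE[\phi(A)\xi(A)]=\rho_Y.
\end{equation}
Membership in $\cS_B(P)$ and Jensen's inequality give
\begin{equation}\label{eq:b2}
\EE|\phi(A)|\le\tfrac14\sum_{y,z}|\rho_Yy+\rho_Zz|=\max\{\rho_Y,\rho_Z\}<1.
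\end{equation}

If $\rho\ge\rho_Y$, then $0\le\eta_-<\rho<\eta_+$. So \eqref{eq:b1} and~\eqref{eq:b2} imply $\rho_Y\le\eta_+\max\{\rho_Y,\rho_Z\}$. But $\eta_+<1$ because the noise has full support, and $\eta_+\rho_Z<\rho_Y$ because $\rho\rho_Z<\rho_Y$. This is a contradiction.

If $0\le\rho<\rho_Y$, then $\xi(x',z)$ is nonzero and has the sign of $x'$. By~\eqref{eq:c1}, $\EE|\xi(A)|=\EE[X'\xi(A)]=\rho_Y$. Then \eqref{eq:b1} forces $|\phi(A)|=1$ almost surely, contradicting~\eqref{eq:b2}.

By Lemma~\ref{lem:linear}, the channel is not simulable.
\end{proof}

\subsection{Converse analysis for $W_0$}\label{sec:w0}

For $W_0$ we have $\rho_Y=0.1$, $\rho_Z=0.02$ and $\rho=0.88$. By Theorem~\ref{thm:binary}, it is not simulable. We show that it is nevertheless useless.

Since $\eta_+=49/51$ and $\eta_-=39/49$, Lemma~\ref{lem:bsc} applies with $\lambda=3/4$. For this emulation, and for $W_0$ itself, Bayes' rule gives
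\[
\begin{array}{c|cc}
&X=Y&X\ne Y\\\hline
\PP(J\ne Y|X,Y)&13/132&17/108\\
\PP(Z\ne Y|X,Y)&1/11&1/45
\end{array}
\]
Fix $Y=y$, and regard the rows as two channels with input $X$. If $\PP(X\ne y)=\tau$, the two outputs differ from $y$ with probabilities
\[
\alpha_J(\tau)=\frac{13}{132}+\frac{35}{594}\tau,\qquad \alpha_Z(\tau)=\frac1{11}-\frac{34}{495}\tau.
\]
On $[0,1]$ we have $0<\alpha_Z<\alpha_J<1/2$, and also $35/594<34/495$. Hence $f(\tau)=H(\alpha_Z(\tau))-H(\alpha_J(\tau))$ satisfies
\[
(\ln2)f''=\frac{(35/594)^2}{\alpha_J(1-\alpha_J)}-\frac{(34/495)^2}{\alpha_Z(1-\alpha_Z)}<0.
\]
Let $U$ be jointly distributed with the input $X$ in any way, and put $\tau_U=\PP(X\ne y|U)$. For the outputs of the two channels, concavity gives
\begin{equation}\label{eq:ln}
I(U;Z)-I(U;J)=f(\EE\tau_U)-\EE f(\tau_U)\ge0.
\end{equation}

Take any protocol over $W_0$, and form its virtual run with these emulations. The channels $X\to J$ and $J\to Y$ do not depend on $P_i$, and the parties do not see the $J_i$. So, given $(V_A,V_B)$, the $J_i$ are independent, with laws given by the first row of the table. Adjoin variables $Z_i$, drawn independently according to the second row. Then $(V_A,V_B,\bZ)$ is distributed as in an honest execution over $W_0$.

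Put $G_i=(M,\bY,J_1,\dots,J_{i-1},Z_{i+1},\dots,Z_n)$. Given $(X_i,Y_i)$, the pair $(J_i,Z_i)$ is independent of $(C,G_i)$. Applying \eqref{eq:ln} for each value of $G_i$ gives
\[
I(C;G_i,J_i)\le I(C;G_i,Z_i).
\]
For $i>1$, the tuples $(G_i,Z_i)$ and $(G_{i-1},J_{i-1})$ consist of the same variables. Chaining these inequalities from $i=n$ down to $i=1$ yields
\[
I(C;\Gamma)\le I(C;M,\bY,\bJ)\le I(C;M,\bY,\bZ).
\]
By Lemma~\ref{lem:virtual}, any protocol that is $\frac17$-sound and $\frac17$-$2$-binding thus has $I(C;V_B,V_E)>\frac17$, even when Bob follows it. So $W_0$ is useless.

All the numerical inequalities used here are strict, so they persist for nearby noise laws. Together with Theorem~\ref{thm:main}, this proves Theorem~\ref{thm:super}.

\section{Concluding Remarks and Discussion}\label{sec:end}

Under $2$-privacy, the capacity of a wiretap channel does not measure its value in combination with other channels. The channels that no simulable helper can activate are exactly the simulable ones, and they form a proper subclass of the useless channels. The activator exploits the fact that its simulation depends on the input law. Bob's attack and Alice's attack must be based on the same law, and a second channel can make their beliefs about the input differ.

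Several questions remain. We have not determined $\CC_2(W)$ for general $W$, nor characterized the channels that are useless on their own. Our activator has very large alphabets and depends on $W$. It would be interesting to find a small one, or a single simulable channel that gives positive capacity with every channel that is not simulable. Finally, our converses rely on Remark~\ref{rem:online}. They do not cover the weaker coalition in which Eve hands her observations to Alice only after the commit phase.

\appendix

\subsection{Proof of Lemma~\ref{lem:virtual}}\label{app:virtual}

Almost surely $P_i(X_i)>0$. By (E1), the law of $Y_i$, given $X_i$ and everything before use $i$, is then $W(\cdot|X_i)$. This proves the first statement.

At every moment of the virtual run, the two current views are conditionally independent given the current record. Indeed, they are independent at the start. Each step multiplies the joint probability by a factor that involves the record and only one of the views. This includes drawing $J_i$ and drawing $Y_i$, because $P_i$ is a function of the record.

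Alice and Eve use a version of the standard resampling attack on noiseless commitment. They keep only the record. When Alice must speak, they draw her message from its conditional law, in the virtual run, given the record. At use $i$, they send an input drawn from the law $Q$ of $\pi^{P_i}$. They obtain $J_i$ from this input and $Z_i$ using $S_A$.

By conditional independence, Alice's next message in the virtual run is independent of Bob's view given the record. For the same reason, $(J_i,Y_i)$ has law $\pi^{P_i}(j,y)$ given the record and Bob's view. Both facts also hold in the attack, the second by (E2). By induction, $(\Gamma,V_B)$ has the same law in the attack as in the virtual run.

Let $C_1$ be the first bit of $C$, and let $\nu_b$ be the law of $\Gamma$ given $C_1=b$. Suppose that the attack ends with a record $\gamma$ for which $\nu_0(\gamma),\nu_1(\gamma)>0$. For each $b\in\{0,1\}$, the coalition draws a view of Alice from its law given $\Gamma=\gamma$ and $C_1=b$, and forms the honest opening for that view. For other records it gives up.

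Let $e_b(\gamma)$ be the probability that Bob rejects in the virtual run, given $\Gamma=\gamma$ and $C_1=b$. By conditional independence, this is also the probability that he rejects the coalition's $b$-th opening, given $\Gamma=\gamma$. Soundness gives $\sum_{b,\gamma}\nu_b(\gamma)e_b(\gamma)\le2/7$. The law of $\Gamma$ is $\nu=(\nu_0+\nu_1)/2\ge\min\{\nu_0,\nu_1\}$. Bindingness therefore implies
\begin{align*}
\frac17&\ge\sum_\gamma\min\{\nu_0(\gamma),\nu_1(\gamma)\}\big(1-e_0(\gamma)-e_1(\gamma)\big)\\
&\ge1-\|\nu_0-\nu_1\|-\frac27.
\end{align*}
So $\|\nu_0-\nu_1\|\ge4/7$. By Pinsker's inequality,
\[
I(C;\Gamma)\ge\frac12\sum_bD(\nu_b\|\nu)\ge\frac{\|\nu_0-\nu_1\|^2}2\ge\frac8{49}>\frac17.
\]

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

All implied constants depend only on $W$, $P$ and $u$. Part (a) follows from Chebyshev's inequality.

\emph{Part (b).} Put $\psi(y,z)=\max_a\EE[u(X,a)|Y=y,Z=z]$. Choosing a maximizing $a$ for each $(y,z)$ defines a law in $\cS_B(P)$. By~\eqref{eq:sep}, $\EE\psi(Y,Z)=-2\theta$ for some $\theta>0$. Hence $\sum_i\psi(Y_i,Z_i)\le-\theta N$, except with probability $O(1/N)$.

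Condition on any outputs that satisfy this inequality. For every $\ba$, the terms $u(X_i,a_i)$ are independent and bounded, and their sum has mean at most $-\theta N$. By Chebyshev's inequality, the sum is positive with probability $O(1/N)$, uniformly in $\ba$.

\emph{Part (c).} Let $\hat\sigma$ be the joint type of $(\hat\bX,\bA)$. For each $(x',z)\in\cA$, the terms
\[
\one\{X_i'=x'\}\big(\one\{Z_i=z\}-W(z|x')\big)
\]
are martingale differences bounded by $1$. Their sum thus has variance at most $N$. Moreover, given $\bA$ and the coins, $\hat\bX$ is fixed and the $Y_i$ are independent with laws $W(\cdot|A_i)$. By Chebyshev's inequality, both of the following hold except with probability $O(N^{-1/3})$, whatever the strategy:
\begin{itemize}
\item $\hat\sigma$ satisfies \eqref{eq:c1} to within $N^{-1/3}$;
\item every entry of the joint type of $(\hat\bX,\bY)$ is within $N^{-1/3}$ of $\sum_a\hat\sigma(x,a)W(y|a)$.
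\end{itemize}
If, in addition, $\hat\bX$ is consistent with $\bY$, then $\hat\sigma$ satisfies both \eqref{eq:c1} and~\eqref{eq:c2} to within $2N^{-1/3}$.

By~\eqref{eq:sep}, the compact set of laws $\{\sigma:\EE_\sigma u\le0\}$ does not meet $\cS_A(P)$. On this set, the largest violation of \eqref{eq:c1}--\eqref{eq:c2} is therefore bounded below by a positive constant. For large $N$ we conclude that $\EE_{\hat\sigma}u>0$, which means that $\hat\bX\in B(\bA)$.

\subsection{Proof of Claim~\ref{cl:guess}}\label{app:guess}

We drop the block index. The quantity $\EE\beta$ is the largest probability, over all rules for guessing $\kappa$ from $O$, that the guess is right and $\Theta\ne\mathsf{hide}$.

Condition on the outputs of $W$, and let $\nu$ be the resulting law of the label. Put $\zeta=\max_{\ba}\nu(B(\ba))$. Then $\nu(F)\le k\zeta$ for all $F\in\cF$.

In the audit mode the outputs are independent of $\kappa$, so this mode contributes $1/(m|\cK|)$. In the leak modes, $(\kappa',v,\tilde v)$ is independent of $(\kappa,h)$, so only $h$ is relevant. For a key $\hat\kappa$ and a table $h_0$, the probability that $\Theta\in\cF$, $\kappa=\hat\kappa$ and $h=h_0$ equals
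\begin{multline*}
\frac1{m|\cK|^{|\cF|}}\sum_{F\in\cF}\Big(\frac{1-\nu(F)}{|\cK|}+\nu(F)\one\{h_0(F)=\hat\kappa\}\Big)\\
\le\frac1{|\cK|^{|\cF|}}\Big(\frac{m-2}{m|\cK|}+\frac{k\zeta}m\,\big|h_0^{-1}(\hat\kappa)\big|\Big).
\end{multline*}
We maximize over $\hat\kappa$ and sum over $h_0$. The size of the largest fibre of $h_0$ is at most one plus the number of colliding pairs of entries. Its average over all tables is thus at most $1+m^2/|\cK|\le2$. Adding the audit mode, the total is at most $1/|\cK|+2k\zeta/m$.

Finally, $\EE\zeta\le\gamma_N\le10^{-5}$ by Lemma~\ref{lem:test}(b). Hence
\[
\EE\beta\le\frac1{32m^2}+\frac{0.004}m\le\frac1{16m}.
\]

\end{document}
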